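\documentclass[12pt,reqno]{amsart}
\usepackage{geometry,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title[Two-Camera Tomographic Compressive Sensing]{The Optimal Weak
Threshold of Two-Camera Tomographic Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
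Locating particles from two tomographic projections is a compressive sensing
problem whose nonnegative $m\times n$ matrix has two nonzero entries per
column. For $m\ll n\ll m^2$ and noise-free data, we show that the best weak
threshold for recovery by nonnegativity among all such matrices is
asymptotically $m^2/(4n)$. At any fixed factor above this sparsity, recovery
of a random support is exponentially unlikely, whatever the geometry and the
entries. For a cube of $d^3$ cells and two cameras with about $d^2$ pixels
each, the limit is $d$ particles. Two axis-parallel projections reach only
order $d^{2/3}$, even with the best entries. We show that a slight twist of
one camera, together with a random perturbation of the entries, attains the
limit.
\end{abstract}

\maketitle

\section{Introduction}

A basic question of compressive sensing is when a sparse vector $x\ge0$ is the
only nonnegative solution of an underdetermined system
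\begin{equation}
 Ax=b,\qquad A\in\R_+^{m\times n}.
\end{equation}
In particle tomography, the columns of $A$ are the cells of a volume and the
rows are the rays of $\ell$ cameras. Each column has $\ell$ nonzero entries,
and the support of $x$ is a random set of $k$ particles.

Petra and Schn\"orr \cite{PS14} study this problem through the \emph{reduced
system}, which remains after discarding all rays with a zero measurement and
all cells on them. They predict that a randomly perturbed matrix recovers $x$
up to the sparsity $k_{crit}$ at which the reduced system is square on average.
Their experiments with three cameras succeed even beyond this value. For two
cameras, which they treat in the plane, the outcome is very poor
\cite[Sec.~5.5]{PS14}. They attribute this to a lack of expansion, and remark
that rearranging the cameras has little effect on the shape of the reduced
system.

We ask how far the two-camera results can be improved if both the geometry and
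the nonzero entries may be chosen freely. The answer is given by
\begin{equation}
 \kappa:=\frac{m^2}{4n}.
\end{equation}
When $n/m$ and $\kappa$ are large, no nonnegative matrix with $\ell=2$ recovers
more than an exponentially small fraction of the supports of size
$(1+\veps)\kappa$. Some of these matrices recover almost all supports of size
$(1-\veps)\kappa$. In a cube, this is achieved by two cameras with straight
rays, for which $\kappa\sim k_{crit}$. Cameras whose reduced systems have the
same asymptotic dimensions can fall short by a polynomial factor.

\subsection*{Contribution and Organization}
Section~\ref{sec:prelim} fixes the model and reviews earlier work.
Section~\ref{sec:local} identifies obstructions to recovery that no choice of
entries removes. Section~\ref{sec:limit} proves the main result, the bound for
all matrices (Theorem~\ref{thm:main}). Section~\ref{sec:attain} shows that
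random graphs and twisted cameras attain the bound, and determines how the
order of the threshold depends on the twist. Section~\ref{sec:disc} compares
these results with the criteria of \cite{PS14}.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and $I^-(w)=\{c\colon w_c<0\}$. The sets $S+c$ and
$S-c$ result from adding and removing an element. The relations $f\ll g$ and
$f\asymp g$ mean $f=o(g)$ and $f=\Theta(g)$. Subscripts on constants indicate
what they depend on.

\section{Preliminaries}\label{sec:prelim}

\subsection{Imaging Setup and Representation}
Throughout, $A\in\R_+^{m\times n}$ has \textbf{left degree two}, that is,
exactly two nonzero entries in each column. Its \textbf{ray graph} $H$ has the
\textbf{rays} $R=[m]$ as vertices and the \textbf{cells} $C=[n]$ as edges. Each
cell joins the two rays in the support of its column. Two cameras give a
bipartite graph, but we also allow odd cycles and parallel edges.

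Let $\cN(S)$ be the set of rays met by $S\subseteq C$. A matching $M$ with
$\cN(M)=W$ is called a perfect matching of $W$. Paths have distinct vertices.

\begin{definition}
A set $S\subseteq C$ of \textbf{particles} is \textbf{recoverable} if every
$x^*\ge0$ with support $S$ is the only nonnegative solution of $Ax=Ax^*$. We
denote by $P_k(A)$ the probability that a uniformly random $k$-subset of $C$ is
recoverable.
\end{definition}

A set $S$ is recoverable if and only if no nonzero $w\in\ker A$ has
$I^-(w)\subseteq S$ \cite[Thm.~2.3]{PS14}. Hence subsets of recoverable sets
are recoverable. By linear programming duality, a recoverable set has a
\textbf{certificate} $y\in\R^m$:
\begin{equation}\label{eq:cert}
 (A^\top y)_c=0\quad(c\in S),\qquad (A^\top y)_c>0\quad(c\notin S).
\end{equation}

Let $S_p$ contain each cell independently with probability $p$, and let
$\pi_p(A)$ be the probability that $S_p$ is recoverable. Both $P_k$ and $\pi_p$
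are nonincreasing, and $k$ is a median of $|S_{k/n}|$. Therefore
\begin{equation}\label{eq:transfer}
 P_k(A)\le2\pi_p(A)\qquad\text{for } p\le k/n.
\end{equation}

The matrix is \textbf{unperturbed} if its nonzero entries equal $1$. It is
\textbf{randomly perturbed} if they are independent positive random variables
with densities, for instance uniform on a small interval around $1$.
Normalizing the columns afterwards, as in \cite{PS14}, does not affect
recoverability.

\subsection{Deviation Bound and Correlation Inequalities}
We use three standard results.

\begin{theorem}[{Janson's inequality \cite[Thm.~2.18]{JLR}}]\label{thm:janson}
Let $\cX$ be a nonempty family of nonempty subsets of $C$. Put
\[
 \mu=\sum_{X\in\cX}p^{|X|},\qquad
 D=\sum_{X,X'\in\cX,\ X\cap X'\neq\emptyset}p^{|X\cup X'|},
\]
where the second sum runs over ordered pairs and includes $X=X'$. Then $S_p$
contains no member of $\cX$ with probability at most $\exp(-\mu^2/D)$.
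\end{theorem}

\begin{theorem}[Harris \cite{Ha}, Strassen \cite{St}]\label{thm:harris}
Increasing events for $S_p$ are nonnegatively correlated. If two random subsets
$M,S$ of $C$ satisfy $\Pr(M\in\mathcal E)\le\Pr(S\in\mathcal E)$ for every
increasing family $\mathcal E$, then they can be coupled so that $M\subseteq S$.
\end{theorem}

In particular, $S_p$ conditioned on a decreasing event can be realized as a
subset of an unconditioned copy of $S_p$.

\subsection{Related Work}
Sharp weak thresholds for dense random matrices are due to Donoho and Tanner
\cite{DT}. The benefit of perturbing a sparse matrix was found in
\cite{PS09,KDXH}. For tomographic matrices, thresholds have been derived from
expected dimensions \cite{PS14,PSS} and measured in experiments \cite{JSHP,KP}.
These works give no bound that holds for all geometries and entries. Lower
bounds for arbitrary matrices, such as \cite{DIPW}, concern stable recovery and
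do not apply to exact uniqueness.

The closest mathematical results concern planted matchings. A perfect matching
hidden in an unweighted Erd\H{o}s--R\'enyi graph can be recovered almost
completely if and only if the average degree of that graph is at most one. This
was predicted by Semerjian, Sicuro and Zdeborov\'a \cite{SSZ} and proved by
Ding, Wu, Xu and Yang \cite{DWXY}. Our reduced system resembles that model when
$H$ is itself random. The impossibility proof in \cite{DWXY} closes alternating
paths into cycles with independent random edges. Such edges are unavailable
here, because $H$ is an arbitrary fixed graph.

We instead adapt the trifurcation count of Burton and Keane \cite{BK} to a
forest of matchings. Its edges are the sliding moves used in \cite{JS}, and it
is akin to the linkage trees of Sturmfels and Zelevinsky \cite{SZ}. Our
positive results use the bicycle count of Chv\'atal and Reed \cite{CR} for
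random 2-SAT. Twisted orthographic cameras appear in the classification of Yu
and McMillan \cite{YM}. The camera pairs that have an epipolar geometry are
described in \cite{SK}.

\section{Matchings, Perturbation, and Local Obstructions}\label{sec:local}

\subsection{Matchings with the Same Rays}
For $W\subseteq R$, form the union of all perfect matchings of $W$. Its
connected components with more than one cell are the \textbf{blocks} of $W$.
Let $M$ be a perfect matching of $W$. Every cell of a block belongs to
$M\triangle M'$ for some other perfect matching $M'$, so it lies on an
$M$-alternating cycle within the block.

\begin{lemma}\label{lem:blocks}
Let $H$ be simple.
\begin{itemize}
\item[(a)] If $M$ is a recoverable matching, then $\cN(M)$ contains an
independent set of $|M|$ rays.
\item[(b)] A set $W$ with $b$ blocks has at most $2^b$ recoverable perfect
matchings.
\end{itemize}
\end{lemma}

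\begin{proof}
Let $y$ be a certificate of $M$. On the two rays of a particle, $y$ has
opposite signs or vanishes on both. Every other cell has a ray with $y>0$.
Choosing from each particle a ray with $y\le0$ proves (a).

For (b), consider an alternating cycle $u_1v_1u_2v_2\dots u_jv_j$ with
$u_iv_i\in M$, oriented so that $y_{v_1}\le0$. The inequality $y_{v_i}\le0$
forces $y_{u_{i+1}}>0$ and then $y_{v_{i+1}}<0$. Going around the cycle gives
$y_{u_i}>0>y_{v_i}$ for all $i$. Thus the signs of $y$ properly two-color every
block, which leaves at most $2^b$ sign patterns on the blocks.

Suppose that distinct recoverable perfect matchings $M,M'$ have certificates
with the same pattern, and take a cycle of $M\triangle M'$. For a cell $c$ on
it, with positive ray $u$ and negative ray $v$, put $\varrho_c=A_{uc}/A_{vc}$.
By \eqref{eq:cert}, $\varrho_c=|y_v|/y_u$ if $c\in M$, and
$\varrho_c>|y_v|/y_u$ if $c\in M'$. So along the cycle, the product of the
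$\varrho_c$ over $M'$ exceeds the product over $M$. The certificate of $M'$
gives the opposite inequality, a contradiction.
\end{proof}

\begin{remark}
In the planar setup of \cite{PS14}, $H=K_{d,d}$. The rays of a matching with
$k\ge2$ particles form one block with $k!$ perfect matchings. So no
perturbation recovers more than a fraction $2/k!$ of these supports. For $k=3$
this is the value $1/3$ reported in \cite[Sec.~5.5]{PS14}.
\end{remark}

\subsection{Local Obstructions}
In this subsection, all degrees of $H$ are at most $\Delta$, and
$p\Delta^2\le K$. Two cells are \textbf{linked} if some cell shares a ray with
each of them. A cell is linked to at most $2\Delta^2$ cells. We write
$\alpha_K$ for positive constants.

\begin{lemma}\label{lem:local}
Let $j\le3$, and let $\cX$ be a family of nonrecoverable $j$-sets, each
connected under linking. Then $\pi_p(A)\le\exp(-\alpha_Kp^j|\cX|)$.
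\end{lemma}

\begin{proof}
A given $X\in\cX$ meets $O(\Delta^{2i})$ members $X'$ with $|X'\setminus X|=i$.
Hence $D=O_K(\mu)$ in Theorem~\ref{thm:janson}.
\end{proof}

\begin{lemma}\label{lem:squares}
Let $H$ be simple, and let $q$ be the average number of $4$-cycles through a
cell.
\begin{itemize}
\item[(a)] If $q\ge8\Delta$, then $\pi_p(A)\le\exp(-\alpha_Kp^3nq^2)$.
\item[(b)] If $A$ is unperturbed, then $\pi_p(A)\le\exp(-\alpha_Kp^2nq)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A \emph{domino} is the union of two $4$-cycles that share one cell and no
further ray. Let $q_c$ count the $4$-cycles through $c$. Each of them shares a
further ray with at most $4\Delta$ of them, itself included. By convexity, the
number of dominoes is at least
\[
 \tfrac12\sum_cq_c(q_c-4\Delta)\ge nq^2/4 .
\]
A domino has three perfect matchings, each connected under linking, and its six
rays form one block. By Lemma~\ref{lem:blocks}(b), one of the three is not
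recoverable. Each triple of cells arises from $O(1)$ dominoes, so
Lemma~\ref{lem:local} applies.

(b) Each of the $nq/4$ four-cycles supports a kernel vector with alternating
entries $\pm1$. Two opposite cells therefore form a linked nonrecoverable pair.
Each pair arises from at most two cycles, so Lemma~\ref{lem:local} applies
again.
\end{proof}

\section{The Limit of Weak Recovery}\label{sec:limit}

\begin{theorem}\label{thm:main}
For every $\veps>0$ there are $\alpha,K_0>0$ with the following property. Let
$A\in\R_+^{m\times n}$ have left degree two, with $n/m\ge K_0$ and
$\kappa=m^2/(4n)\ge K_0$. Then
\[
 P_k(A)\le e^{-\alpha\kappa}\qquad\text{whenever }(1+\veps)\kappa\le k\le n .
\]
\end{theorem}

The theorem assumes no regularity or expansion of $H$, and no bound on the
entries.

The proof occupies the rest of this section. Suppose that the theorem fails for
some $\veps$. By \eqref{eq:transfer}, there is then a sequence of matrices with
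\begin{equation}\label{eq:counter}
 n/m\to\infty,\qquad pn\to\infty,\qquad\pi_p(A)=e^{-o(pn)},
\end{equation}
where $p=(1+\veps)\kappa/n$. Asymptotic notation refers to this sequence, and
inequalities are claimed for its sufficiently late terms. In terms of the
average degree $\bar\Delta=2n/m$, we have $p\bar\Delta^2=1+\veps$.

We first remove high degrees and parallel cells, and then pass to a family with
at most one matching on each set of rays. Since $p\bar\Delta^2>1$, a fixed
fraction of the rays start three long alternating paths. We finally show that
sliding particles along such paths defines a forest, in which this is
impossible.

\subsection{Reduction to Graphs with Few Short Cycles}

\begin{lemma}\label{lem:normal}
In addition to \eqref{eq:counter}, we may assume that $H$ is simple, with
degrees at most $\Delta$, where for a fixed $\lambda>1$
\begin{equation}\label{eq:normal}
 p\bar\Delta^2\ge\lambda,\qquad p\Delta^2=O(1),\qquad
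 \Delta\asymp\bar\Delta\to\infty .
\end{equation}
The adjacency matrix $B$ of $H$ then satisfies
\begin{equation}\label{eq:trace}
 \tr B^t=o(m\Delta^{t-1})\qquad\text{for every fixed }t\ge3 .
\end{equation}
\end{lemma}

Note that \eqref{eq:normal} gives $n\asymp m\Delta$ and $pn\asymp m/\Delta$.

\begin{proof}
\emph{Degrees.} Fix $K$ with $(1+1/K)^2<1+\veps$, and put
$\Delta=\lceil K\bar\Delta\rceil$. Write each row with $j>\Delta$ nonzero
entries as a sum of $\lceil j/\Delta\rceil$ rows with disjoint supports of size
at most $\Delta$, and replace it by these rows. The kernel can only shrink, so
$\pi_p$ does not decrease. There are now at most $m+2n/\Delta\le(1+1/K)m$ rows.
This gives \eqref{eq:normal} for the new values of $m$ and $\bar\Delta$.

\emph{Parallel cells.} Columns with a common support lie in a two-dimensional
orthant, so at most two of them are recoverable as singletons. By
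Lemma~\ref{lem:local} and \eqref{eq:counter}, only $o(n)$ cells lie in parallel
classes of size at least three.

Next, consider a class $\{c,c'\}$ of size two with rays $u,v$, labeled so that
$A_{uc}/A_{vc}\ge A_{uc'}/A_{vc'}$. Then $(A^\top y)_c=0<(A^\top y)_{c'}$
forces $y_u<0$. Given a path $v,u,u',v'$ formed by three such classes, we can
thus pick one cell from each outer class so that any certificate of this linked
pair has $y_u,y_{u'}<0$. This violates \eqref{eq:cert} on the middle class, so
the pair is not recoverable.

Suppose that along a subsequence there are at least $\gamma n$ classes of size
two, with $\gamma>0$ fixed. In the simple graph that they form, repeatedly
delete rays of degree below $\gamma\bar\Delta/4$. At least $\gamma n/2$ edges
remain, so there are $\Omega(n\Delta^2)$ paths as above. Each pair arises from
at most four paths. Lemma~\ref{lem:local} gives $\pi_p\le e^{-\Omega(pn)}$,
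contrary to \eqref{eq:counter}.

Hence only $o(n)$ cells are parallel to another cell. Deleting them does not
decrease $\pi_p$, and it preserves \eqref{eq:normal} with a smaller $\lambda>1$.

\emph{Cycles.} If $q=\Omega(\Delta^2)$ along a subsequence,
Lemma~\ref{lem:squares}(a) again gives $\pi_p\le e^{-\Omega(pn)}$. So
$q=o(\Delta^2)$, and
\[
 \tr B^4\le2nq+2m\Delta^2=o(m\Delta^3).
\]
The other cases of \eqref{eq:trace} follow from
$\tr B^t\le\Delta^{t-4}\tr B^4$ for $t\ge4$, and from
$(\tr B^3)^2\le\tr B^2\,\tr B^4$.
\end{proof}

\subsection{Canonical Matchings}
The next step removes the entries of $A$ from the problem.

\begin{definition}
A matching $M$ is \textbf{canonical} if
\begin{itemize}
\item[(i)] $\cN(M)$ contains an independent set of $|M|$ rays, and
\item[(ii)] $M$ maximizes $\sum_{c\in M}2^c$ among the perfect matchings of
$\cN(M)$.
\end{itemize}
Let $\cG$ be the family of canonical matchings. A cell $c$ is \textbf{blocked}
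for $M\in\cG$ if $c\in M$ or $M+c\notin\cG$.
\end{definition}

A canonical matching is determined by its rays. The family $\cG$ is closed
under taking subsets: the set in (i) contains one ray of each particle, and
improving a submatching in (ii) would improve $M$.

\begin{lemma}\label{lem:canon}
After multiplying $p$ by a factor $1-o(1)$, the following holds. Let $M$ be
distributed as $S_p$ conditioned on $S_p\in\cG$. Then the expected number of
cells blocked for $M$ is $o(n)$, and $\EE|M|=(1-o(1))pn$.
\end{lemma}

\begin{proof}
For a family $\cX$, write $Z_\cX(s)=\sum_{S\in\cX}s^{|S|}$. Let $\beta(s)$ be
the expected number of blocked cells when $M\in\cG$ has probability
$s^{|M|}/Z_\cG(s)$. Since $\cG$ is closed under taking subsets,
\begin{equation}\label{eq:deriv}
 (\log Z_\cG)'(s)=\frac{\EE|M|}{s}=n-\beta(s)\le n .
\end{equation}
Let $\cF$ be the family of recoverable sets, and let $z=p/(1-p)$. By
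\eqref{eq:counter},
\[
 Z_\cF(z)=\pi_p(A)(1+z)^n=e^{(1-o(1))zn}.
\]

Choose a maximal matching $M_0$ in each $S\in\cF$. The rest of $S$ lies among
the at most $2\Delta|M_0|$ cells that meet $\cN(M_0)$. Thus
$Z_\cF(z)\le\sum z_1^{|M_0|}$, summed over recoverable matchings, where
$z_1=z(1+z)^{2\Delta}\sim z$.

Fix an integer $J$. From $M_0$, repeatedly remove the particles of an
alternating cycle with fewer than $J$ particles, until a matching $M_1$ without
such cycles remains. A removed group of $j$ particles can be chosen in at most
$\tr B^{2j}$ ways. By \eqref{eq:trace}, the total $z_1$-weight of all possible
sets $M_0\setminus M_1$ is at most
\[
 \exp\Big(\sum_{2\le j<J}z_1^j\tr B^{2j}\Big)=e^{o(m/\Delta)}=e^{o(zn)} .
\]
The matching $M_1$ is recoverable, and $\cN(M_1)$ has at most $|M_1|/J$ blocks.
By Lemma~\ref{lem:blocks}, this set of rays has exactly one canonical perfect
matching and at most $2^{|M_1|/J}$ recoverable ones. Hence
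\[
 Z_\cF(z)\le e^{o(zn)}Z_\cG(2^{1/J}z_1).
\]
With \eqref{eq:deriv}, this gives $\log Z_\cG(z)\ge(2-2^{1/J}-o(1))zn$.

As $J$ is arbitrary, \eqref{eq:deriv} now shows that
$\int_0^z\beta(s)\,ds=\delta zn$ with $\delta\to0$. So some
$s\in[(1-\sqrt\delta)z,z]$ has $\beta(s)\le\sqrt\delta\,n$. Replace $p$ by
$s/(1+s)$. The claim on $\EE|M|$ follows from \eqref{eq:deriv}.
\end{proof}

We keep this $p$ and this random matching $M$ from now on. Properties
\eqref{eq:normal} and \eqref{eq:trace} remain valid, with a smaller $\lambda>1$.

\subsection{Expected Number of Forks}

\begin{definition}
Let $S\subseteq C$. An \textbf{$L$-path} of $S$ from a ray $u$ is a path
$u,v_1,u_1,\dots,v_L,u_L$ in $H$ with $v_iu_i\in S$ for all $i$. The ray $u$ is
an \textbf{$L$-fork} of $S$ if it starts three $L$-paths with distinct rays
$v_1$.
\end{definition}

\begin{proposition}\label{prop:forks}
There is $\gamma>0$ such that, for every fixed $L$, the expected number of
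cells both of whose rays are $L$-forks of $M$ is at least $(\gamma-o(1))n$.
\end{proposition}

It is essential that $\gamma$ does not depend on $L$.

\begin{proof}
\emph{Step 1: a supercritical part of $H$.} Fix $1<\sigma<\sqrt\lambda$, and
put $2\theta=1-\sigma/\sqrt\lambda$. Let $g$ maximize
$\sqrt p\,g^\top Bg-\sigma g^\top g$ over $[0,1]^R$. Comparison with the
all-ones vector gives
\[
 \sum_{uv\in C}g_ug_v\ge n\Big(1-\frac{\sigma}{\sqrt p\,\bar\Delta}\Big)
 \ge2\theta n .
\]
So at least $\theta n$ cells have both rays in $Q=\{u\colon g_u\ge\theta\}$.

At the maximizer, the partial derivative in $g_u$ is nonnegative whenever
$g_u>0$. Hence $\sqrt p\,Bg\ge\sigma g$ in every coordinate. Let $T$ be $pB^2$
with its diagonal set to zero. Since $p\Delta\to0$,
\[
 Tg\ge(\sigma^2-p\Delta)g\ge\sigma g .
\]

\emph{Step 2: a branching process.} An individual at a ray $u$ makes one
independent trial for every path $u,v,u'$ in $H$. With probability $p$, the
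trial produces a child at $u'$, \emph{labeled} by the cell $vu'$. Let $f_j(u)$
be the probability that generation $j$ is nonempty when the root is at $u$.
Then $f_0=1$ and $f_{j+1}\ge1-\exp(-Tf_j)$ in every coordinate.

Fix $s_0\in(0,1)$ with $1-e^{-\sigma s}\ge s$ on $[0,s_0]$. By induction,
$f_j\ge s_0g$ for all $j$. For a root $u\in Q$, count the children whose
descent reaches generation $L$. This count is a sum of independent indicators,
each of mean at most $p$, with total mean $(Tf_{L-1})_u\ge s_0\theta$. Split
the indicators into three groups, each of total mean at least $s_0\theta/4$.
It follows that the count is at least three with probability at least
\[
 2\rho:=(1-e^{-s_0\theta/4})^3 .
\]

\emph{Step 3: most trees are induced.} Draw generations $0,\dots,L$ as a tree
$\cT$, subdividing each parent--child edge by a node at the middle ray $v$.
Call $\cT$ \emph{induced} if nodes at tree distance at least two always lie at
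distinct, nonadjacent rays.

Consider a pair of nodes at distance $t\ge2$ that violates this condition. The
pair and the root lie in a subtree formed by $j\le2L$ parent--child steps,
which has $2j$ edges. There are $O_L(1)$ shapes for this marked subtree. For
each shape, \eqref{eq:trace} bounds the number of homomorphisms to $H$ that
send the pair to equal or adjacent rays by
\[
 (\tr B^t+\tr B^{t+1})\,\Delta^{2j-t}=o(m\Delta^{2j}).
\]
Each occurs in the process with probability at most $p^j$. So the probabilities
that $\cT$ is not induced, summed over all roots, add up to $o(m)$. For all but
$o(m)$ roots $u\in Q$, it follows that with probability at least $\rho$ the
tree is induced and three children of the root reach generation $L$.

\emph{Step 4: forks of $S_p$.} Fix a root and an induced outcome $\cT$. Call a
cell \emph{tested} if it is the potential label of a trial made in one of the
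generations $0,\dots,L-1$. Let $E_\cT$ be the event that the tested cells in
$S_p$ are exactly the labels of $\cT$. The labels are distinct, and there are
no more tested cells than trials. Hence $\Pr(E_\cT)$ is at least the
probability of the outcome $\cT$.

Suppose that $E_\cT$ holds. Let $u$ be the ray of an individual of generation
less than $L$, and let $u,v,u'$ be a path with $vu'\in S_p$. Then $vu'$ is a
label, so $v$ belongs to the tree. As $\cT$ is induced and $u'\ne u$, this path
leads to a child of that individual. Thus $S_p$ and the root determine $\cT$,
and the events $E_\cT$ are disjoint.

By Step 3, all but $o(m)$ rays of $Q$ are therefore $L$-forks of $S_p$ with
probability at least $\rho$. The exceptional rays meet $o(n)$ cells. Being an
$L$-fork is an increasing event, so Theorem~\ref{thm:harris} proves the
proposition for $S_p$ in place of $M$, with $\gamma=\theta\rho^2$.

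\emph{Step 5: forks of $M$.} By Theorem~\ref{thm:harris} and
Lemma~\ref{lem:canon}, we can arrange that $M\subseteq S_p$ and
$\EE|S_p\setminus M|=o(pn)$. For $c\in S_p$, let $Y_c$ count the particles of
$S_p$, including $c$, that can be reached from $c$ by at most $L$ links within
$S_p$. Given $c\in S_p$, this number is dominated by the total size of
generations $0,\dots,L$ of a Galton--Watson process with offspring distribution
$\mathrm{Bin}(2\Delta^2,p)$. Its second moment is thus $O_L(1)$.

An $L$-fork of $S_p$ that is not an $L$-fork of $M$ starts an $L$-path through
some $c\in S_p\setminus M$. At most $2\Delta Y_c$ rays do so for a given $c$.
By the Cauchy--Schwarz inequality, the expected number of lost forks is at most
\[
 2\Delta\,\big(\EE|S_p\setminus M|\big)^{1/2}
 \Big(\EE\sum_{c\in S_p}Y_c^2\Big)^{1/2}=o(\Delta pn)=o(m).
\]
They meet $o(n)$ cells in expectation.
\end{proof}

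\subsection{A Forest of Matchings}

\begin{definition}
A \textbf{state} is a pair $(N,u)$, with $N\in\cG$ and a \textbf{free ray}
$u\notin\cN(N)$, such that $W=\cN(N)+u$ contains an independent set of $|N|+1$
rays. A path $u,v,u'$ with $vu'\in N$ defines a \textbf{move} with
\textbf{pivot} $v$,
\[
 (N,u)\longmapsto(N-vu'+uv,\;u').
\]
The move is a \textbf{leak} if the new matching is not canonical.
\end{definition}

A move preserves $W$. If it is not a leak, it leads to a state and can be
reversed.

\begin{lemma}\label{lem:forest}
The graph formed by the states and the moves between them is a forest.
\end{lemma}

\begin{proof}
Suppose that there is a cycle, with free rays $u_0,\dots,u_{t-1}$ and $t\ge3$.
All its states have the same $W$. A state is determined by $W$ and its free
ray, so the $u_i$ are distinct.

Fix an independent set $I\subseteq W$ of size $(|W|+1)/2$. In each state, $I$
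must contain the free ray and one ray of each particle. So all $u_i$ lie in
$I$, and no pivot does. The partner of $u_1$ therefore changes only in the
first two moves. Initially it is the pivot $v$ of the first move, and
afterwards it is the pivot of the second move. Since the cycle closes, these
pivots coincide. But $v$ is matched to $u_0$ after the first move, so the
second move frees $u_0$. Thus $u_2=u_0$, a contradiction.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:main})]
Fix $L$. Let $U$ be the number of $L$-forks $u$ of $M$ for which $(M,u)$ is a
state. If a cell $uv$ is not blocked for $M$, then property (i) of $M+uv$ shows
that $(M,u)$ or $(M,v)$ is a state. Proposition~\ref{prop:forks} and
Lemma~\ref{lem:canon} give
\begin{equation}\label{eq:lower}
 \EE U\ge(\gamma-o(1))\,n/\Delta\ge\gamma'm,
\end{equation}
where $\gamma'>0$ does not depend on $L$.

For an upper bound, we use the following fact. In a forest with $V$ vertices,
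at most $V/L$ vertices have three branches of at least $L$ vertices each. To
see this, root every tree and keep the vertices whose subtree has at least $L$
vertices. Kept vertices without kept children have disjoint subtrees, so there
are at most $V/L$ of them. There are no more kept vertices with two or more
kept children, and every vertex in question is of this kind.

Take the forest of states $(N,u)$ with $|N|=j$. For every leak, attach a path
of $L$ new vertices to its state. Suppose that $u$ is an $L$-fork of $N$.
Moving along an $L$-path from $u$, we either visit $L$ further distinct states
or meet a leak. The three $L$-paths begin with different moves, so $(N,u)$ has
three branches of at least $L$ vertices. Hence, for each $j$,
\[
 \#\{\text{states whose free ray is an $L$-fork}\}
 \le\frac{\#\{\text{states}\}}{L}+\#\{\text{leaks}\}.
\]
The probability $\Pr(M=N)$ depends only on $j=|N|$. Multiplying by it and
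summing over $j$ gives
\[
 \EE U\le\frac mL+\EE\,\#\{\text{leaks from states }(M,u)\}.
\]

For a leak $u,v,u'$ from $(N,u)$, the cell $uv$ is blocked for
$N_0=N-vu'\in\cG$. Given $N_0$ and the blocked cell, there are at most
$2\Delta$ such leaks. Also $\Pr(M=N)=\frac p{1-p}\Pr(M=N_0)$. By
Lemma~\ref{lem:canon}, the expected number of leaks is $o(\Delta pn)=o(m)$.
Thus $\EE U\le m/L+o(m)$, which contradicts \eqref{eq:lower} for $L>1/\gamma'$.
\end{proof}

\section{Attaining the Limit}\label{sec:attain}

Every kernel vector is a sum of kernel vectors of minimal support whose nonzero
entries agree with it in sign \cite{Ro}. So if $S$ is not recoverable, there is
a nonzero $w\in\ker A$ with $I^-(w)\subseteq S$ whose support $X$ is a minimal
dependent set of columns. We call $w$ a \textbf{witness}. The graph $X$ is
connected, and each of its rays meets a positive and a negative cell of $w$.

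For a randomly perturbed matrix, almost surely every set of columns that
satisfies Hall's condition is independent, because one of its maximal minors is
a nonzero polynomial in the entries (cf.~\cite{KDXH}). Every witness then has
\begin{equation}\label{eq:excess}
 |X|=|\cN(X)|+1 .
\end{equation}

\subsection{Random Graphs}
The constant in Theorem~\ref{thm:main} is optimal in the whole range
$m\ll n\ll m^2$.

\begin{proposition}\label{prop:random}
Let $H$ be a uniformly random simple graph with $m$ vertices and $n$ edges, and
let $A$ be randomly perturbed. For $k\le(1-\veps)\kappa$, we have
$\EE[1-P_k(A)]=O_\veps(1/\kappa)$.
\end{proposition}

\begin{proof}
By \eqref{eq:excess}, a witness on $t$ rays is supported on a subdivided theta
graph, dumbbell or figure eight. There are $O(t^2)$ isomorphism types. Signs
alternate at rays of degree two, so each type has at most eight sign patterns.
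The negative cells cover all $t$ rays, so there are at least $t/2$ of them. The
failure probability is therefore at most
\[
 \sum_tO(t^2)\,m(m-1)^{t-1}\Big(\frac{2n}{m(m-1)}\Big)^{t+1}
 \Big(\frac kn\Big)^{t/2}
 =O\Big(\frac1\kappa\Big)\sum_tt^2\Big(\frac k\kappa\Big)^{t/2}.\qedhere
\]
\end{proof}

\subsection{Twisted Cameras}
Let $C=[d]^3$, and choose a \textbf{twist} $0\le\tau\le d$. The cell
$c=(\xi,\eta,\zeta)$ lies on one ray of each camera,
\begin{equation}\label{eq:twist}
 r_1(c)=(\xi,\zeta),\qquad r_2(c)=\big(\eta,\ \zeta-h(\xi,\eta)\big),\qquad
 h(\xi,\eta)=\Big\lfloor\frac{\tau\xi\eta}{d^2}\Big\rfloor .
\end{equation}
The rays of the second camera are discretized straight lines. They are parallel
within each plane $\eta=\mathrm{const}$, with slope $\tau\eta/d^2\le\tau/d$.
For $\tau=0$ we obtain two of the three projections used in \cite{PS14}.

The ray graph is simple and has degrees at most $d$. Since
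$2d^2\le m\le2d^2+\tau d$,
\begin{equation}\label{eq:kappa}
 d\le\kappa\le d\Big(1+\frac\tau{2d}\Big)^2 .
\end{equation}

\begin{theorem}\label{thm:twist}
Let $A$ have the ray graph \eqref{eq:twist}, with $0\le\tau\le d$ and $d$
sufficiently large. Let $k\le(1-\veps)d$, and put
$\omega=\log(2+\tau)/(2+\tau)$. There is an absolute constant $\alpha>0$ such
that the following statements hold.
\begin{itemize}
\item[(a)] If $A$ is randomly perturbed, then almost surely
$P_k(A)\ge1-O_\veps(k^3\omega^2/d^2)$.
\item[(b)] For every choice of positive entries,
$P_k(A)\le2\exp(-\alpha k^3\omega^2/d^2)$.
\item[(c)] If $A$ is unperturbed, then
$1-O_\veps(k^2\omega/d)\le P_k(A)\le2\exp(-\alpha k^2\omega/d)$.
\end{itemize}
\end{theorem}

Together with Theorem~\ref{thm:main} and \eqref{eq:kappa}, this shows that the
threshold has order
\[
 (d/\omega)^{1/2}\ \text{ without perturbation},\qquad
 \min\{d,(d/\omega)^{2/3}\}\ \text{ with random perturbation},
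\]
and that no choice of entries improves the second order. If $d\omega^2\to0$ and
$\tau\ll d$, the constants match as well.

\begin{corollary}\label{cor:sharp}
Let $\sqrt d\log d\ll\tau\ll d$, let $A$ be randomly perturbed, and fix
$\veps>0$. As $d\to\infty$, almost surely $P_k(A)\to1$ for $k\le(1-\veps)d$,
and $P_k(A)\to0$ for $k\ge(1+\veps)d$. No nonnegative matrix of the same size
and left degree two has an asymptotically larger threshold.
\end{corollary}

\begin{proof}[Proof (Theorem \ref{thm:twist})]
\emph{Witnesses.} For distinct cells $s=(\xi,\eta,\zeta)$ and
$s'=(\xi',\eta',\zeta')$, write $s\to s'$ if the rays $r_1(s)$ and $r_2(s')$
share a cell. This means
\begin{equation}\label{eq:arc}
 \zeta'-\zeta=h(\xi',\eta')-h(\xi,\eta').
\end{equation}
Consider this digraph on the negative cells of a witness $w$. Let $s$ be
negative. Every other cell $c\in X$ on $r_1(s)$ gives an arc from $s$ to a
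negative cell on $r_2(c)$. Different cells $c$ give different arcs, because $H$
is simple. The same holds for incoming arcs, with the cameras exchanged. So all
in- and out-degrees are positive, and $I^-(w)$ contains a directed cycle.

In the perturbed case, \eqref{eq:excess} gives a ray of degree at least three
in $X$. So some negative cell $s$ has in- or out-degree at least two. We claim
that $I^-(w)$ contains a \emph{bicycle}: a directed path $s_1\to\dots\to s_t$
with further arcs $s_i\to s_1$ and $s_t\to s_j$, where $(i,j)\ne(t,1)$. This
condition forces $t\ge3$.

Take a longest directed path through $s$. It contains all in-neighbors of $s_1$
and all out-neighbors of $s_t$. If it yields no bicycle, then $s_t\to s_1$.
Open this cycle so that $s$ comes last if its out-degree is at least two, and
first otherwise. The result is again a longest path through $s$, and the second
neighbor of $s$ yields a bicycle.

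\emph{Closing a cycle.} Consider a directed cycle with at most $t$ cells
$s_l=(\xi_l,\eta_l,\zeta_l)$. Let $l^-$ and $l^+$ denote the predecessor and
the successor of $l$. For $\tau\ge2$, summing \eqref{eq:arc} and dropping the
floors gives
\begin{equation}\label{eq:area}
 \Big|\sum_l\eta_l(\xi_l-\xi_{l^-})\Big|\le\frac{td^2}\tau .
\end{equation}
Fix $l$. The sum equals $(\xi_l-\xi_{l^-})(\eta_l-\eta_{l^+})$ plus terms that
do not involve $(\xi_l,\eta_l)$. Fix all other coordinates. If
$|\xi_l-\xi_{l^-}|=a\ge1$, then at most $2td^2/(\tau a)+1\le3td^2/(\tau a)$
values of $\eta_l$ satisfy \eqref{eq:area}. So the fraction of pairs
$(\xi_l,\eta_l)\in[d]^2$ that can close the cycle is at most
\begin{equation}\label{eq:close}
 \frac1d+\frac2d\sum_{a=1}^d\min\Big\{1,\frac{3td}{\tau a}\Big\}
 \le\frac1d+\frac{6t(1+\log\tau)}\tau=O(t\omega).
\end{equation}
For $\tau<2$, the bound $O(t\omega)$ is trivial.

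\emph{Lower bounds on $P_k$.} By \eqref{eq:arc}, a directed path is determined
by $\zeta_1$ and the pairs $(\xi_l,\eta_l)$. Any $t$ distinct cells are all
particles with probability at most $(k/d^3)^t$. By \eqref{eq:close}, the
expected number of directed cycles of particles is at most
\[
 \sum_{t\ge2}d\cdot d^{2t}\,O(t\omega)\,(k/d^3)^t=O_\veps(k^2\omega/d).
\]
This is the lower bound in (c).

A bicycle contains the cycles $s_1\dots s_i$ and $s_j\dots s_t$. One of them
has a cell outside the other, namely $s_t$ if $i<t$, and $s_1$ if $j>1$. Apply
\eqref{eq:close} to that cell, with all other pairs fixed, and then to the
other cycle. The expected number of bicycles of particles is at most
\[
 \sum_{t\ge3}t^2\,d\cdot d^{2t}\,O(t\omega)^2\,(k/d^3)^t
 =O_\veps(k^3\omega^2/d^2).
\]
This proves (a).

\emph{Upper bounds on $P_k$.} Let $1\le a\le d/4$ and $1\le\xi,\zeta\le d/2$.
The function $\eta\mapsto h(\xi+a,\eta)-h(\xi,\eta)$ takes integer values in
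$[0,\tau a/d+1]$, hence at most $N_a=\tau a/d+2\le d/2$ values. By convexity,
at least $d^2/N_a-d\ge d^2/(2N_a)$ ordered pairs $\eta\ne\eta'$ have a common
value $e$. Each such pair gives the $4$-cycle of cells
\[
 (\xi,\eta,\zeta),\quad(\xi+a,\eta,\zeta+e),\quad
 (\xi+a,\eta',\zeta+e),\quad(\xi,\eta',\zeta),
\]
and each cycle is obtained at most twice. The average number of $4$-cycles
through a cell is therefore
\[
 q=\Omega\Big(d\sum_{a\le d/4}\frac1{\tau a/d+2}\Big)=\Omega(d^2\omega).
\]
Since $\omega=\Omega(\log d/d)$, we have $q\ge8d$ for large $d$. Now apply
\eqref{eq:transfer} and Lemma~\ref{lem:squares} with $p=k/d^3$, $\Delta=d$ and
$K=1$. This gives (b) and the upper bound in (c).
\end{proof}

\section{Discussion}\label{sec:disc}

Let $\tau\ll d$ and $k\sim\lambda d$, with $\lambda>0$ fixed. All but a
fraction $O(\tau/d)$ of the cells lie on two rays with $d$ cells each. The
expected numbers of rows and columns of the reduced system are thus
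\[
 N_R\sim2k,\qquad N_C\sim k+d^3(k/d^2)^2\sim(1+\lambda)k ,
\]
regardless of the twist. The ratios $N_R/N_C=1$, $(\sqrt5-1)/2$ and $1/2$,
which define $k_{crit}$, $\tilde k_{max}$ and $k_{opt}$ in \cite{PS14},
correspond here to $k\sim d$, $\sqrt5\,d$ and $3d$. Corollary~\ref{cor:sharp}
attains the first value. Theorem~\ref{thm:main} rules out the other two for
every nonnegative matrix of this size and left degree two.

The ratio $N_R/N_C$ alone does not determine the threshold, as the following
cases of Theorem~\ref{thm:twist} and Corollary~\ref{cor:sharp} show.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 twist & unperturbed & randomly perturbed\\ \hline
 $\tau=0$ & $\Theta(d^{1/2})$ & $\Theta(d^{2/3})$\\
 $\sqrt d\log d\ll\tau\ll d$ & $\Theta\big((d\tau/\log d)^{1/2}\big)$
   & $(1+o(1))\,d$
\end{tabular}
\end{center}
Without a twist, \eqref{eq:arc} keeps every directed path in one horizontal
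plane, where it closes into a cycle. With a twist, the height changes by an
amount roughly proportional to the signed area in \eqref{eq:area}, so few paths
close. The perturbation then resolves the isolated cycles that remain.

\section{Conclusions}
For nonnegative matrices of left degree two with $m\ll n\ll m^2$, the optimal
weak threshold for recovery by nonnegativity is $(1+o(1))\,m^2/(4n)$. In the
cube, it is attained by two cameras whose rays deviate from the coordinate
directions by a vanishing angle and whose entries are perturbed by an
arbitrarily small amount. These results are asymptotic and assume exact data.
They do not bound other decoders, or matrices with three or more nonzero
entries per column.

\end{document}
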